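\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\floras}{\texttt{FLORAS}}
\newcommand{\Cauchy}{\mathsf{Cauchy}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Self-Calibrating Receivers for Differentially Private Wireless Federated Learning:\\ A Converse to the Pillai--Meng Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \floras{} scheme for wireless federated learning, the receiver divides data noise by pilot noise on idle spreading sequences. The resulting perturbation has the same Cauchy law whatever the power and correlation of the channel noise, so its privacy level needs no calibration. We ask which other receivers have this property, and show that there are essentially none. Let the projector be any measurable, gain-invariant function of the pilot, with its sign fixed. Its output law is the same for all circular Gaussian noises if and only if it is a \floras{} projector built from a positive measure on sequences that satisfies an explicit thinness condition. For independent real pilot and data noise, the same class consists of the projectors that need no calibration after any one idle sequence is added. Among rational projectors, only weighted \floras{} projectors with finitely many sequences occur, and the added sequence is unnecessary. These results are converses to the Pillai--Meng theorem. They also determine all homogeneous polynomials whose singular Wald statistic is pivotal.
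\end{abstract}

\section{Introduction}\label{sec:intro}

In wireless federated learning (FL), channel noise perturbs the aggregated model and can provide differential privacy (DP). To certify a privacy level, however, one normally has to know how much noise there is. If its power is overestimated, or if colored noise is mistaken for white noise, the certificate may be wrong.

The \floras{} scheme of Wei \emph{et al.}~\cite{wei} avoids this difficulty. Let $Y$ and $X$ be the noise vectors in the pilot slot and in a data slot, and let $a_k$ be the spreading sequences that no client uses. The dominant perturbation of the aggregate is
\begin{equation}\label{eq:floras}
Z=v(Y)\cdot X,\qquad v(y)=\sum_k\frac{a_k}{a_k\cdot y}.
\end{equation}
By a theorem of Pillai and Meng~\cite{pm}, $Z$ is Cauchy, with scale equal to the number of idle sequences. This holds for every noise covariance and every choice of sequences. We call a projector $v$ \emph{self-calibrating} if the law of its output does not depend on the noise covariance.

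The projector \eqref{eq:floras} arose as a by-product of channel equalization. A designer might prefer to regularize it, to discard weak correlators, or to use an entirely different function of the pilot. This leads to our question: \emph{which projectors are self-calibrating?} We assume no continuity, no gradient structure and no underlying set of sequences. We prove that self-calibration forces a positively weighted set of sequences to exist.

Our contributions are the following.
\begin{itemize}
\item We classify all measurable projectors that are self-calibrating for circular complex noise. They are the fields $\mathrm{p.v.}\!\int a/(a\cdot y)\,\mu(da)$, where $\mu$ is a positive measure that gives mass $o(\varepsilon)$ to the $\varepsilon$-neighborhood of almost every hyperplane through the origin. For independent real noise, as in \cite{wei}, these are exactly the projectors that are self-calibrating after any idle sequence is added (Theorem~\ref{thm:main}).
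\item For independent real noise, a rational projector is self-calibrating if and only if it is \eqref{eq:floras} with positive weights (Theorem~\ref{thm:rational}). Hence the singular Wald statistic of a homogeneous polynomial is pivotal only if the polynomial splits into real linear factors (Corollary~\ref{cor:wald}).
\item We give the resulting covariance-free DP guarantees. No projector of the same gain has better worst-case privacy or better worst-case accuracy (Theorem~\ref{thm:dp}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the classification, and Section~\ref{sec:dp} treats privacy. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Channel Noise as a Privacy Mechanism}
The schemes of \cite{seif,liusimeone} choose transmit powers so that Gaussian noise of known variance provides DP. The risk of basing privacy on channel information that may be wrong is pointed out in \cite{hg}, which leaves channel noise out of the privacy accounting. The projector \eqref{eq:floras}, its link to \cite{pm}, and the tuning of privacy by adding idle sequences are due to \cite{wei}.

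\subsection{Covariance-Free Cauchy Laws}
Let $X,Y$ be independent $\mathcal N(0,\Sigma)$ vectors. Drton and Xiao \cite{dx} conjectured that every convex combination of the ratios $X_k/Y_k$ is standard Cauchy, and proved this for two ratios. Pillai and Meng \cite{pm} proved it in general by conditioning on a common rotation and applying an identity of Pitman and Williams \cite{pw}. Cohen, Davis and Samorodnitsky \cite{cds} extended the result to rotationally invariant laws. Xu \emph{et al.}~\cite{xu} explored the extent of the phenomenon by analyzing two other specific transformations.

The underlying function theory is classical. Letac \cite{letac} classified the measurable functions of \emph{one} variable that preserve the Cauchy family, and Aizenman and Warzel \cite{aw} derived Cauchy laws for boundary values of Herglotz functions. A recent preprint of Liu \cite{liu} treats Cauchy rigidity and infinite hyperplane arrangements in this framework.\footnote{We have consulted only part of \cite{liu}.} We therefore claim no novelty for the sufficiency half of Theorem~\ref{thm:main}, and our Lemma~\ref{lem:line}(a) is a relative of Letac's theorem. To our knowledge, the existing multivariate Cauchy identities take the form $\int a/(a\cdot y)\,\mu(da)$ as given. Our contribution is to derive this form for an arbitrary measurable vector field, in every dimension.

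\subsection{Singular Measures and Integral Geometry}
The main difficulty is to assemble information on individual lines into one measure on hyperplanes. Our Lemma~\ref{lem:cones} adapts the blow-up argument of De Philippis and Rindler \cite{dpr}; see \cite{brum,bb} for related microlocal results. The final step uses John's equation \cite{john}, in the way that it is used to represent projective metrics by measures on hyperplanes in Hilbert's fourth problem \cite{pog}.

\section{System Model}\label{sec:model}

\subsection{Communication Model}
We use the high-SNR model on which the privacy analysis of \cite{wei} is based. The sequences in use deliver the sum $g(\mathcal D)\in\R^d$ of the model updates, where $\mathcal D$ is the clients' data. Their orthogonal complement, which we identify with $\R^L$, $L\ge2$, contains only noise. Each released coordinate is a coordinate of $g(\mathcal D)$ plus
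\[
Z=v(Y)\cdot X,
\]
where $Y,X\in\R^L$ are the pilot noise and the data noise.

\begin{defi}[Projector]
A projector is a Borel map $v:\R^L\setminus\{0\}\to\R^L$ such that $v(ty)=v(y)/t$ for all real $t\ne0$, and $v(y)\cdot y\ge0$. It is \emph{rational} if it agrees almost everywhere with a vector of real rational functions.
\end{defi}

The first condition says that a common gain on the pilot and the data does not change the output. The second fixes a sign. We identify projectors that agree almost everywhere, and set $a/(a\cdot y)=0$ when $a\cdot y=0$.

We consider two ways of sending the pilot.
\begin{enumerate}
\item \textbf{Time multiplexing (TM).} The pilot and the data occupy different slots, as in \cite{wei}. Then $Y$ and $X$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma\succ0$ unknown.
\item \textbf{In-phase/quadrature multiplexing (IQ).} With the phase correction of \cite[Remark~2]{wei}, the pilot and the data can occupy the two real branches of one complex slot. Then $Y+iX\sim\mathcal{CN}(0,H)$, with $H\succ0$ Hermitian and unknown.
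\end{enumerate}
TM noise is the special case of IQ noise in which $H$ is real.

\subsection{Self-Calibration}
\begin{defi}[Self-calibration]
A projector is TM-self-calibrating if the law of $Z$ is the same for all $\Sigma\succ0$. It is IQ-self-calibrating if that law is the same for all $H\succ0$.
\end{defi}

Under TM noise this is precisely the condition that the privacy of a released coordinate does not depend on $\Sigma$. Indeed, $Z$ is a scale mixture of centered Gaussians, so the total variation distance between $Z$ and $Z+\Delta$ is $\mathbb P(|Z|\le\Delta/2)$. The optimal $(0,\delta)$-DP levels at all sensitivities $\Delta$ therefore determine the law of $Z$.

\section{Self-Calibrating Projectors}\label{sec:main}

\subsection{Preliminary Analysis}
We first observe that only one family of laws is possible.

\begin{lemma}\label{lem:cauchy}
If $v$ is TM-self-calibrating, then $v(y)\cdot y$ equals a constant $\gamma\ge0$ almost everywhere, and $Z\sim\Cauchy(0,\gamma)$. If $\gamma=0$, then $v=0$.
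\end{lemma}
\begin{proof}
Let $y_0$ be a point of approximate continuity of $v$; almost every point is one. Take $\Sigma=y_0y_0^T+\varepsilon^2I$. Write $Y=Uy_0+\varepsilon Y'$ and $X=U'y_0+\varepsilon X'$, with $U,U',Y',X'$ independent standard Gaussians. Since $Y'/U$ has a density,
\begin{equation}\label{eq:degenerate}
Z=v\Big(y_0+\frac{\varepsilon Y'}{U}\Big)\cdot\frac{U'y_0+\varepsilon X'}{U}
\longrightarrow \big(v(y_0)\cdot y_0\big)\frac{U'}{U}
\end{equation}
in probability as $\varepsilon\to0$. The law on the left depends on neither $\varepsilon$ nor $y_0$, which proves the first claim. If $\gamma=0$, then $v(Y)\cdot X=0$ almost surely, so $v=0$.
\end{proof}

\subsection{Classification}
Let $\Sp$ be the unit sphere of $\R^L$.

\begin{defi}[Thin codebook]
A codebook is a finite positive Borel measure $\mu$ on $\Sp$ that is invariant under $a\mapsto-a$. It is \emph{thin} if, for almost every $y$,
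\[
\mu\{a:|a\cdot y|\le\varepsilon\}=o(\varepsilon)\qquad(\varepsilon\downarrow0).
\]
Its projector is
\begin{equation}\label{eq:vmu}
v_\mu(y)=\lim_{\varepsilon\downarrow0}\int_{|a\cdot y|>\varepsilon}\frac{a}{a\cdot y}\,\mu(da).
\end{equation}
\end{defi}

For a thin codebook the limit exists almost everywhere (Lemma~\ref{lem:pv}), and we set $v_\mu=0$ elsewhere. A finitely supported codebook is thin, and gives the \emph{weighted} \floras{} projector
\begin{equation}\label{eq:weighted}
v(y)=\sum_{k=1}^n w_k\frac{a_k}{a_k\cdot y},\qquad w_k>0,\quad n\ge0.
\end{equation}
There are also nonatomic thin codebooks. Any codebook on a compact set of zero length is thin, because almost every hyperplane $y^\perp$ misses such a set.

\begin{theorem}\label{thm:main}
For a projector $v$, the following are equivalent.
\begin{enumerate}
\item[(i)] $v$ is IQ-self-calibrating.
\item[(ii)] For every $a\ne0$, the projector $v(y)+a/(a\cdot y)$ is TM-self-calibrating.
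\item[(iii)] $v=v_\mu$ for a thin codebook $\mu$.
\end{enumerate}
In this case $\mu$ is unique and $Z\sim\Cauchy(0,\mu(\Sp))$. If, in addition, $v$ is locally bounded outside a closed set that meets almost every line in finitely many points, then $v$ has the form \eqref{eq:weighted}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Condition (ii) says that the privacy level can be raised as in \cite{wei}, by adding an idle sequence, with no need for calibration. For rational projectors, TM-self-calibration alone is enough.

\begin{theorem}\label{thm:rational}
A rational projector is TM-self-calibrating if and only if it has the form \eqref{eq:weighted}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rational}.
\end{proof}

For a homogeneous polynomial $f$ and $Y\sim\mathcal N(0,\Sigma)$, the variable
\[
W_{f,\Sigma}=\frac{f(Y)^2}{\nabla f(Y)^T\Sigma\,\nabla f(Y)}
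\]
is the limit of the Wald statistic at a singular point of a hypothesis \cite{dx}. The next result shows that the cases covered by \cite{dx,pm} are the only pivotal ones.

\begin{corollary}\label{cor:wald}
Let $f$ be a nonconstant real homogeneous polynomial. The law of $W_{f,\Sigma}$ is the same for all $\Sigma\succ0$ if and only if $f$ is a product of real linear forms.
\end{corollary}
\begin{proof}
For such a product, $W_{f,\Sigma}\sim\chi_1^2/(\deg f)^2$ by \cite[Theorem~2.1]{pm}. Conversely, $v=\nabla f/f$ is a rational projector, and given $Y$ its output is $\mathcal N(0,1/W_{f,\Sigma})$. If $W_{f,\Sigma}$ is pivotal, Theorem~\ref{thm:rational} gives \eqref{eq:weighted}, where we may take the $a_k$ pairwise nonproportional. On a generic line, $w_k$ is a residue of the logarithmic derivative of $f$, and hence a positive integer. The rational function $f/\prod_k(a_k\cdot y)^{w_k}$ then has zero gradient, so it is constant.
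\end{proof}

\begin{remark}[TM-self-calibration alone does not suffice]\label{rem:exotic}
In $\R^2$, consider the projector with output $Z=X_1/Y_1$ if $Y_1Y_2>0$, and $Z=X_2/Y_2$ otherwise. Rescaling the coordinates by positive constants does not change $Z$, so assume that $\Sigma$ has unit diagonal. Exchanging the coordinates then preserves both the law of $(Y,X)$ and the event $\{Y_1Y_2<0\}$. Hence $Z$ has the law of $X_1/Y_1$ for every $\Sigma$. This projector is locally bounded off the axes, but is not of the form \eqref{eq:weighted}. Thus neither the added sequence in Theorem~\ref{thm:main}(ii) nor rationality in Theorem~\ref{thm:rational} can simply be dropped.
\end{remark}

\begin{remark}[Idea of the proof]
Completeness of the Gaussian family turns self-calibration into a condition on individual ellipses. On almost every line, that condition makes the tangential component of $v$ the Cauchy transform of a singular measure. To compare different lines, we study the limit of $(1-e^{-itx\cdot v(y)})/t$ as $t\downarrow0$. Its failure to be additive in $x$ is a singular measure with restricted Fourier spectrum. This forces a single normal direction at almost every singular point. John's equation then shows that these directions fit together into whole hyperplanes.
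\end{remark}

\section{Differential Privacy Analysis}\label{sec:dp}

We consider the release $g(\mathcal D)+(Z_1,\dots,Z_d)$ in one round. Let $\Delta$ be the supremum of $\|g(\mathcal D)-g(\mathcal D')\|_2$ over neighboring datasets. A mechanism is $(\alpha,\epsilon)$-R\'enyi DP if the R\'enyi divergence $D_\alpha$ between its output laws on neighboring datasets is at most $\epsilon$. The case $\alpha=\infty$ is $\epsilon$-DP.

With a \emph{shared pilot}, $Z_\ell=v(Y)\cdot X_\ell$, where $Y,X_1,\dots,X_d$ are independent $\mathcal N(0,\Sigma)$ vectors. With \emph{fresh pilots}, $Z_\ell=v(Y_\ell)\cdot X_\ell$, where the $(Y_\ell,X_\ell)$ are independent IQ pairs whose covariances may differ.

\begin{theorem}\label{thm:dp}
Let $\mu$ be a thin codebook of mass $\gamma>0$, and use the projector $v_\mu$.
\begin{enumerate}
\item[(a)] With a shared pilot and any covariance, the release is $\epsilon$-DP if and only if $\epsilon\ge(d+1)\arsinh\frac{\Delta}{2\gamma}$.
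\item[(b)] With fresh pilots and any covariances, it is $(\alpha,\frac{\alpha\Delta^2}{2\gamma^2})$-R\'enyi DP for all $\alpha>1$ and all $d$.
\item[(c)] Fix either pilot schedule, and let $u$ be any projector with $u(y)\cdot y=\gamma$ almost everywhere. Every R\'enyi DP guarantee that $u$ satisfies for all covariances is also satisfied by $v_\mu$. The same holds for every upper bound on the expectation of a nonnegative continuous function of the error.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dp}.
\end{proof}

\begin{remark}[Scope of the guarantees]
These statements concern the released aggregate in the high-SNR model. They do not cover an observer of the raw channel output. They also do not use the privacy theorems of \cite{wei}, whose proof treats the noise vector both as rotation invariant and as having independent coordinates. For $d\ge2$, a shared pilot gives only the first property, and fresh pilots give only the second.
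\end{remark}

\section{Conclusion}\label{sec:concl}

Freedom from noise calibration characterizes the \floras{} receiver. The noise must be Cauchy, and the only remaining design choice is a positively weighted codebook. This holds for all measurable projectors under IQ noise. Under TM noise it holds for rational projectors and for those that tolerate an added sequence. We have not classified the remaining TM-self-calibrating projectors, of which Remark~\ref{rem:exotic} gives an example.

\appendices

\section{Lemmas}\label{app:lemmas}

``Almost every'' (a.e.) and ``singular'' refer to Lebesgue measure unless another measure is named. We write $\Cx_\pm$ for the open half-planes, $B_R$ for the centered ball of radius $R$, and $C$ for constants that may change. The \emph{spectrum} of a tempered distribution is the support of its Fourier transform, with the convention that $e^{i\xi\cdot y}$ has spectrum $\{\xi\}$.

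For $(y,x)\in\R^{2L}$, put
\[
y_\theta=y\cos\theta+x\sin\theta,\qquad x_\theta=-y\sin\theta+x\cos\theta,\qquad
\psi_{y,x}(\theta)=v(y_\theta)\cdot x_\theta .
\]
The function $\psi_{y,x}$ has period $\pi$. We regard $\theta$ as uniform and write $\avg$ for the mean over $\theta$.

Let $s=\tan\theta$ and $\zeta=e^{2i\theta}=-(s-i)/(s+i)$. A bounded $\pi$-periodic function belongs to $H^\infty$ if its Fourier coefficients of negative index vanish. Equivalently, as a function of $s$, it is the boundary function of a bounded holomorphic function on $\Cx_+$. Its mean is then the value at $i$, so $\avg$ is multiplicative on $H^\infty$. See \cite{garnett} for this and the other standard facts on boundary values used below.

\begin{lemma}\label{lem:ellipse}
A projector is IQ-self-calibrating with output law $P$ if and only if $\psi_{y,x}$ has law $P$ for a.e.\ $(y,x)$. If it is TM-self-calibrating, then $|\psi_{y,x}|$ has the law of $|Z|$ for a.e.\ $(y,x)$.
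\end{lemma}
\begin{proof}
Every IQ law is invariant under $(y,x)\mapsto(y_\theta,x_\theta)$, which proves sufficiency. For necessity we use the argument of Basu's theorem. Given a bounded continuous $f$, let
\[
h(y,x)=\avg f(\psi_{y,x})-\int f\,dP.
\]
This function is rotation invariant, so it is a measurable function of $nn^*$, where $n=y+ix$. It has mean zero for every $H$. The densities, proportional to $\exp(-\operatorname{tr}H^{-1}nn^*)$, form an exponential family with an open natural parameter set. Hence $nn^*$ is a complete statistic \cite[Theorem~4.3.1]{lr}, and $h=0$ a.e. Now let $f$ range over a countable family that determines laws.

For TM noise, use $f(|\psi_{y,x}|)$. The resulting $h$ is also invariant under $x\mapsto-x$, so it is a function of the complete statistic $yy^T+xx^T$.
\end{proof}

Call $F:\R\to\R$ a \emph{Boole function} if $F(s)=G(s+i0)$ a.e., where
\begin{equation}\label{eq:G}
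G(z)=\int\frac{\nu(d\tau)}{z-\tau},\qquad \nu\ge0,\quad\nu(\R)\le1.
\end{equation}
The absolutely continuous part of $\nu$ has density $-\im G(s+i0)/\pi=0$, so $\nu$ is singular. By the Herglotz representation, a holomorphic $G$ on $\Cx_+$ has the form \eqref{eq:G} exactly when $\im G\le0$ and $|G(z)|\le1/\im z$.

For measurable $F:\R\to\R$ and $z=z_1+iz_2\in\Cx_+$, define
\[
\Psi_z(s)=\frac{F(s)|s-z|^2-(s-z_1)}{z_2},\qquad
A(z)=\int_\R\frac{\Psi_z(s)+i}{\Psi_z(s)-i}\,\frac{z_2\,ds}{\pi|s-z|^2}.
\]

\begin{lemma}\label{lem:line}
\begin{enumerate}
\item[(a)] If $A=0$ a.e.\ on $\Cx_+$, then $F$ is a Boole function.
\item[(b)] If $F$ is rational and $\re A=0$ a.e.\ on $\Cx_+$, then $F$ is a Boole function.
\item[(c)] If $F$ is a Boole function and $t>0$, then $e^{-it\Psi_i(\tan\theta)}$ belongs to $H^\infty$ and has mean $e^{-t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $p(s)=s-1/F(s)\in\R\cup\{\infty\}$. The function $F$ is a Boole function if $p$ is a.e.\ constant. It is also one if $p$ is the boundary function of a holomorphic map $\Cx_+\to\Cx_-$, since $G(z)=1/(z-p(z))$ then satisfies $\im(1/G(z))\ge\im z$.

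For nonreal $z,w$, define the holomorphic function
\[
J(z,w)=\int_\R\frac{ds}{(p(s)-z)(s-w)^2}.
\]
Direct factorization gives
\[
\frac{\Psi_z+i}{\Psi_z-i}=\frac{s-z}{s-\bar z}\cdot\frac{p-\bar z}{p-z}
=\frac{s-z}{s-\bar z}\Big(1+\frac{2iz_2}{p-z}\Big).
\]
Since $\int(s-\bar z)^{-2}ds=0$, it follows that
\begin{equation}\label{eq:AJ}
A(z)=\frac{2iz_2^2}{\pi}J(z,\bar z).
\end{equation}
We will use the fact that a holomorphic function on $\Cx_+\times\Cx_-$ that vanishes on $\{w=\bar z\}$ vanishes identically.

(a) By \eqref{eq:AJ}, $J=0$ on $\Cx_+\times\Cx_-$. Let $k=1/(p-i)$, a bounded function. Differentiating $J(i,w)$ at $w=-i$ gives $\int k(s)(s+i)^{-n}ds=0$ for all $n\ge2$. For $j\ge1$, the function $\zeta^j/(1+s^2)$ is a linear combination of these kernels. Thus $\avg(k\zeta^j)=0$, and $k\in H^\infty$.

Hence $B=(p+i)/(p-i)=1+2ik$ is a unimodular element of $H^\infty$. Either $B$ is constant, and so is $p$, or $|B|<1$ on $\Cx_+$. In the second case $p=-i(1+B)/(1-B)$ maps $\Cx_+$ into $\Cx_-$.

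(b) Assume that the real rational function $p$ is nonconstant. By \eqref{eq:AJ}, $J(z,\bar z)$ equals its conjugate $J(\bar z,z)$. Hence $J(z,w)=J(w,z)$ on $\Cx_+\times\Cx_-$. Evaluate the first integral by residues in $\Cx_+$ and the second by residues in $\Cx_-$. For regular values $z\in\Cx_+$ and $w\in\Cx_-$ of $p$, this gives
\begin{equation}\label{eq:residues}
\sum_{\substack{u\in\Cx_+\\p(u)=z}}\frac1{p'(u)(u-w)^2}
+\sum_{\substack{u\in\Cx_-\\p(u)=w}}\frac1{p'(u)(u-z)^2}=0.
\end{equation}
The second sum is rational in $z$. The first is therefore unchanged by analytic continuation in $z$ along any loop that avoids $p(\infty)$ and the critical values. As a rational function of $w$, the first sum has poles exactly at $p^{-1}(z)\cap\Cx_+$, so this set is invariant under monodromy. Monodromy is transitive on $p^{-1}(z)$, because a sphere with finitely many points removed is connected. Thus either none or all of the preimages of $z$ lie in $\Cx_+$. The same alternative holds for every $z\in\Cx_+$, since no preimage can cross $\R\cup\{\infty\}$.

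Suppose that all preimages lie in $\Cx_+$. By symmetry and the open mapping theorem, $p$ preserves each half-plane. Choose a real regular value $s\ne p(\infty)$ with $p(s)\ne s$; this is possible because $p(s)-s=-1/F(s)$. All preimages $u$ of $s$ are real and have $p'(u)>0$. Letting $z,w\to s$ in \eqref{eq:residues} gives
\[
2\sum_{p(u)=s}\frac1{p'(u)(u-s)^2}=0,
\]
which is impossible. So no preimage lies in $\Cx_+$, and by openness $p(\Cx_+)\subset\Cx_-$.

(c) The function $\Psi_i(s)=(1+s^2)F(s)-s$ is the boundary function of
\[
\Phi(z)=(1+z^2)G(z)-z=\int\Big(\tau+\frac{1+\tau^2}{z-\tau}\Big)\nu(d\tau)-(1-\nu(\R))z.
\]
We have $\im\Phi\le0$ and $\Phi(i)=-i$. Thus $e^{-it\Phi}$ is bounded and holomorphic, with value $e^{-t}$ at $i$.
\end{proof}

For a projector $v$, write $F_{y,x}(s)=v(y+sx)\cdot x$.

\begin{lemma}\label{lem:boole}
Let $v(y)\cdot y=1$ a.e. Then $v$ is IQ-self-calibrating if and only if $F_{y,x}$ is a Boole function for a.e.\ $(y,x)$. In that case, for a.e.\ $(y,x)$ and all $t>0$,
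\begin{equation}\label{eq:harmonics}
e^{-it\psi_{y,x}}\in H^\infty,\qquad\avg e^{-it\psi_{y,x}}=e^{-t}.
\end{equation}
If $v$ is rational and TM-self-calibrating, then it is IQ-self-calibrating.
\end{lemma}
\begin{proof}
Put $s=z_1+z_2\tan\theta$, which has density $z_2/(\pi|s-z|^2)$. Rotating the pair $(y+z_1x,\,z_2x)$ through $\theta$ gives
\[
\big((y+sx)\cos\theta,\ -(y+sx)\sin\theta+z_2x/\cos\theta\big).
\]
Therefore, for a.e.\ $(y,x)$ and with $F=F_{y,x}$, we have $\psi_{y+z_1x,\,z_2x}(\theta)=\Psi_z(s)$ for a.e.\ $\theta$.

Suppose that $v$ is IQ-self-calibrating. By Lemmas~\ref{lem:cauchy} and~\ref{lem:ellipse} and Fubini's theorem, for a.e.\ $(y,x)$ the variable $\Psi_z(s)$ is standard Cauchy for a.e.\ $z$. Then $A=0$ a.e., and Lemma~\ref{lem:line}(a) applies. Conversely, if a.e.\ $F_{y,x}$ is a Boole function, Lemma~\ref{lem:line}(c) gives \eqref{eq:harmonics}. So $\psi_{y,x}$ is standard Cauchy, and Lemma~\ref{lem:ellipse} applies.

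Under TM-self-calibration the same argument gives $\re A=0$ a.e., because $\re\frac{\Psi+i}{\Psi-i}=\frac{\Psi^2-1}{\Psi^2+1}$ is even in $\Psi$. For rational $v$ we then use Lemma~\ref{lem:line}(b).
\end{proof}

For a codebook $\mu$, let $\nu^\mu_{y,x}$ be the image of $\mu|_{\{a\cdot x\ne0\}}$ under $a\mapsto-(a\cdot y)/(a\cdot x)$. Its Cauchy transform is
\[
G^\mu_{y,x}(z)=\int_{a\cdot x\ne0}\frac{a\cdot x}{a\cdot y+z\,a\cdot x}\,\mu(da).
\]
Note that $G^\mu_{y,x}(s+i\varepsilon)=G^\mu_{y+sx,x}(i\varepsilon)$. Hence $G^\mu_{y,x}(i0)$ exists and is finite for a.e.\ $(y,x)$.

\begin{lemma}\label{lem:pv}
A codebook $\mu$ is thin if and only if $G^\mu_{y,x}(i0)$ is real for a.e.\ $(y,x)$. In that case the limit \eqref{eq:vmu} exists a.e., and $G^\mu_{y,x}(i0)=v_\mu(y)\cdot x$ a.e.
\end{lemma}
\begin{proof}
By scaling, assume $|x|\le1$. Let
\[
P_\varepsilon(y)=\int\frac{\varepsilon\,\mu(da)}{(a\cdot y)^2+\varepsilon^2}
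=\int_0^\infty\frac{\mu\{|a\cdot y|\le\varepsilon u\}}{\varepsilon u}\,\frac{2u^2\,du}{(1+u^2)^2}.
\]
By dominated convergence and the bound $\mu\{|a\cdot y|\le\varepsilon\}\le2\varepsilon P_\varepsilon(y)$, thinness is equivalent to $P_\varepsilon\to0$ a.e. For real $p$ and $0<|q|\le1$, checking the cases $|p|\le\varepsilon$ and $|p|>\varepsilon$ gives
\[
\Big|\frac q{p+i\varepsilon q}-\frac qp\mathbf 1_{\{|p|>\varepsilon\}}\Big|\le\frac{2\varepsilon}{p^2+\varepsilon^2}.
\]
So $G^\mu_{y,x}(i\varepsilon)$ differs by at most $2P_\varepsilon(y)$ from the inner product of $x$ with the truncated integral in \eqref{eq:vmu}. This proves all the claims for thin $\mu$.

Conversely, suppose that the boundary values are real. For a.e.\ $y$ there is a basis $x_1,\dots,x_L$ in the unit ball with $\im G^\mu_{y,x_j}(i\varepsilon)\to0$ for every $j$. Moreover,
\[
-\sum_j\im G^\mu_{y,x_j}(i\varepsilon)\ge P_\varepsilon(y)\min_{a\in\Sp}\sum_j(a\cdot x_j)^2.
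\]
Hence $P_\varepsilon(y)\to0$.
\end{proof}

The last lemma follows the method of \cite{dpr}.

\begin{lemma}\label{lem:cones}
Let $m$ be a positive singular measure on $\R^L$ with uniformly bounded mass on unit balls. Let $d_1,\dots,d_n$ be bounded complex Borel functions. Suppose that $d_jm$ has spectrum in a closed cone $\Gamma_j$, and that $\bigcap_j\Gamma_j=\{0\}$. Then $d_1\cdots d_n=0$ $m$-a.e.
\end{lemma}
\begin{proof}
Take a smooth partition of unity $\vartheta_j$ on $\R^L\setminus\{0\}$, homogeneous of degree zero and subordinate to the complements of the $\Gamma_j$. Take a Schwartz function $\kappa$ whose Fourier transform has compact support and equals $1$ near the origin. Let $T_j$ be the Fourier multiplier with symbol $\vartheta_j(1-\hat\kappa)$. Then $f=\kappa*f+\sum_jT_jf$ for every tempered distribution $f$, and $T_j$ annihilates distributions with spectrum in $\Gamma_j$. Each $T_j$ is of weak type $(1,1)$, and its kernel is smooth off the origin and rapidly decreasing at infinity \cite[Chapter~VI]{stein}.

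Suppose that the conclusion fails. By the differentiation theorems for Radon measures \cite[Chapter~2]{mattila}, there is a point $y_0$ with three properties: all $d_j(y_0)\ne0$; it is an $m$-Lebesgue point of every $d_j$; and $m(B(y_0,\rho))/\rho^L\to\infty$ as $\rho\to0$. This ratio is bounded on $[\varepsilon,\infty)$ for each $\varepsilon>0$. Choosing near-maximizers on these intervals gives radii $\rho_k\to0$ with
\[
m(B(y_0,R\rho_k))\le2R^L\,m(B(y_0,\rho_k))\qquad(R\ge1).
\]
Define
\[
m_k(E)=\frac{m(y_0+\rho_kE)}{m(B(y_0,\rho_k))},\qquad
E_{jk}=\Big(1-\frac{d_j(y_0+\rho_k\,\cdot)}{d_j(y_0)}\Big)m_k .
\]
Then $m_k(B_1)=1$, $m_k(B_R)\le2R^L$ for $R\ge1$, and $|E_{jk}|\le Cm_k$. Also $|E_{jk}|(B_R)\to0$ as $k\to\infty$ for every $R$. In particular, $E_{jk}\to0$ as tempered distributions. Since $m_k-E_{jk}$ has spectrum in $\Gamma_j$,
\begin{equation}\label{eq:blowup}
m_k=h_k+\sum_jT_jE_{jk},\qquad h_k=\kappa*m_k.
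\end{equation}
The functions $h_k$ are continuous and uniformly bounded on $B_2$.

We claim that $h_k\to0$ in measure on $B_2$. Fix $\delta>0$, and convolve \eqref{eq:blowup} with a standard mollifier supported in $B_\varepsilon$, $\varepsilon\le1$. For large $R$, the parts of the $E_{jk}$ outside $B_R$ contribute at most $C/R$ on $B_2$, uniformly in $k$ and $\varepsilon$. Fix $R$ with $C/R<\delta/2$, and apply the weak-type bound to the parts inside $B_R$. As $\varepsilon\to0$, the mollified $m_k$ tends to zero a.e., because $m_k$ is singular. Fatou's lemma gives
\[
\big|\{y\in B_2:|h_k(y)|>\delta\}\big|\le\frac C\delta\sum_j|E_{jk}|(B_R)\longrightarrow0.
\]
This proves the claim, so $h_k\to0$ in $L^1(B_2)$. Now test \eqref{eq:blowup} against a nonnegative function in $C_c^\infty(B_2)$ that equals $1$ on $B_1$. The left side is at least $1$ and the right side tends to zero, a contradiction.
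\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof That (iii) Implies (i) and (ii)}
The case $\mu=0$ is trivial for (i), so normalize $\mu(\Sp)=1$. Then $v_\mu(y)\cdot y=1$ a.e. By Lemma~\ref{lem:pv}, a.e.\ $F_{y,x}$ is the boundary function of $G^\mu_{y,x}$, and so is a Boole function. Lemma~\ref{lem:boole} gives (i) and the Cauchy law. Adding a pair of antipodal atoms to a thin codebook preserves thinness, so (ii) follows too.

\subsection{Proof That (ii) Implies (i)}
By Lemma~\ref{lem:cauchy}, $v(y)\cdot y$ is a.e.\ a constant $\gamma$, and each enlarged projector has output law $\Cauchy(0,\gamma+1)$. For linearly independent $y,x$ and a.e.\ $a$,
\[
\frac{a\cdot x_\theta}{a\cdot y_\theta}=\cot(\theta-\theta_0)
\]
for an angle $\theta_0$ that depends on $a$. A set of $a$ of full measure yields a set of $\theta_0$ of full measure. Put $f_t=e^{-it\psi_{y,x}}$. By Lemma~\ref{lem:ellipse} and Fubini's theorem, for a.e.\ $(y,x)$ and a.e.\ $\theta_0$,
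\begin{equation}\label{eq:added}
\re\avg\big(f_t(\theta)\,e^{-it\cot(\theta-\theta_0)}\big)=e^{-(\gamma+1)t}\qquad(t>0).
\end{equation}
Now
\[
e^{-it\cot\theta}=\exp\Big(-t\frac{1+\zeta}{1-\zeta}\Big)=e^{-t}\sum_{k\ge0}q_k(t)\zeta^k,
\]
where $q_k$ is a polynomial with leading term $(-2t)^k/k!$. Let $\hat f_t(k)$ be the coefficient of $\zeta^k$ in $f_t$. Then \eqref{eq:added} reads
\[
\re\sum_{k\ge0}q_k(t)\hat f_t(-k)e^{-2ik\theta_0}=e^{-\gamma t}.
\]
Hence $\re\hat f_t(0)=e^{-\gamma t}$, and $q_k(t)\hat f_t(-k)=0$ for $k\ge1$. Each $q_k$ has finitely many zeros, so continuity in $t$ gives $f_t\in H^\infty$ for all $t>0$.

Since $f_{t+t'}=f_tf_{t'}$, the continuous function $t\mapsto\avg f_t$ is multiplicative. It therefore equals $e^{-ct}$ for some $c\in\Cx$. Its real part is $e^{-\gamma t}$, so $c=\gamma$. Thus $\psi_{y,x}\sim\Cauchy(0,\gamma)$, and Lemma~\ref{lem:ellipse} gives (i).

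\subsection{Proof That (i) Implies (iii)}
By Lemma~\ref{lem:cauchy}, we may assume $v(y)\cdot y=1$ a.e. Let $\mathcal X$ be the set of unit vectors $x$ such that $F_{y,x}$ is a Boole function for a.e.\ $y\in x^\perp$. The Boole property is invariant under $y\mapsto y+sx$ and under positive scaling of $x$. By Lemma~\ref{lem:boole}, $\mathcal X$ therefore has full measure in $\Sp$. Write $G_{y,x}$ and $\nu_{y,x}$ for the objects in \eqref{eq:G}. For $t>0$ and $x\in\R^L$, define the bounded function
\[
N_t^x(y)=\frac{1-e^{-itx\cdot v(y)}}t.
\]

\smallskip\noindent\textbf{Step 1: The limit along lines.}
Let $x\in\mathcal X$. On a.e.\ line $y+\R x$, the function $N_t^x$ is the boundary function of $f_t=(1-e^{-itG})/t$, where $G=G_{y,x}$. This function is holomorphic on $\Cx_+$, satisfies $|f_t(z)|\le\min\{2/t,1/\im z\}$, and tends to $iG$ as $t\downarrow0$. For a Schwartz function $\chi$ on $\R$, Taylor's formula for $\eta\mapsto\int\chi(s)f_t(s+i\eta)\,ds$ gives
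\[
\int\chi(s)f_t(s+i0)\,ds=\int(\chi+i\chi')(s)f_t(s+i)\,ds-\int_0^1\!\!\int\eta\,\chi''(s)f_t(s+i\eta)\,ds\,d\eta .
\]
The right side is bounded by $\|\chi\|_1+\|\chi'\|_1+\|\chi''\|_1$. By dominated convergence, $f_t(\cdot+i0)$ tends to the distributional boundary value of $iG$, whose real part is $\pi\nu_{y,x}$.

Integrating over $y\in x^\perp$, we find that $N_t^x$ tends to a tempered distribution $N^x$. Its real part $M^x$ is the measure given by
\begin{equation}\label{eq:M}
\int\chi\,dM^x=\pi\int_{x^\perp}\int\chi(y+sx)\,\nu_{y,x}(ds)\,dy .
\end{equation}
This measure is singular, since almost all the measures $\nu_{y,x}$ are singular. We also obtain
\begin{equation}\label{eq:bounds}
|\langle N_t^x,\chi\rangle|\le C|x|\sum_{|\alpha|\le2}\|\partial^\alpha\chi\|_1,\qquad
\operatorname{spec}N_t^x\subset\{\xi:\xi\cdot x\ge0\}.
\end{equation}
The second statement holds because functions in $H^\infty$ have spectrum in $[0,\infty)$ in the variable $s$. Both statements extend to all $x\in\R^L$, by continuity in $x$ for fixed $t$ and by the identity $N_t^{\lambda x}=\lambda N^x_{\lambda t}$ for $\lambda>0$.

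\smallskip\noindent\textbf{Step 2: The failure of additivity is a measure.}
We have $N_t^x+N_t^{x'}-N_t^{x+x'}=tN_t^xN_t^{x'}$ and $t|N_t^x|^2=2\re N_t^x$. Hence, for every $\lambda>0$,
\begin{equation}\label{eq:defect}
|N_t^x+N_t^{x'}-N_t^{x+x'}|\le\lambda\re N_t^x+\lambda^{-1}\re N_t^{x'}.
\end{equation}
By \eqref{eq:bounds}, the nonnegative function $\re N_t^x$ has integral at most $C|x|$ over every unit ball. For nonzero $x,x'$ and a Schwartz function $\chi$, taking $\lambda=\sqrt{|x'|/|x|}$ gives
\[
|\langle N_t^{x+x'}-N_t^x,\chi\rangle|\le C_\chi\big(|x'|+\sqrt{|x||x'|}\big)
\]
uniformly in $t$. So $N^x=\lim_{t\downarrow0}N_t^x$ exists for \emph{every} $x$. It satisfies \eqref{eq:bounds}, and $N^{-x}=\overline{N^x}$ and $N^{\lambda x}=\lambda N^x$ for $\lambda>0$. Its real part $M^x$ is a positive measure. By \eqref{eq:defect},
\[
D^{x,x'}=N^x+N^{x'}-N^{x+x'}
\]
is a complex measure with $|D^{x,x'}|\le\lambda M^x+\lambda^{-1}M^{x'}$. In particular, $M^{x+x'}\le2(M^x+M^{x'})$.

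Choose an orthonormal basis $e_1,\dots,e_L$ in $\mathcal X$ and use it for coordinates. Set
\[
m=\sum_jM^{e_j},\qquad b=(\im N^{e_1},\dots,\im N^{e_L}),\qquad R^x=N^x-i\,x\cdot b.
\]
The measure $m$ is singular and has uniformly bounded mass on unit balls, and $M^x\le C|x|m$. The family $R^x$ has the same defects $D^{x,x'}$ as $N^x$, and $R^{\lambda e_j}=|\lambda|M^{e_j}$ for real $\lambda$. Adding one coordinate at a time shows that $R^x$ is a measure with $|R^x|\le C|x|m$. Consequently,
\[
|R^{x+x'}-R^x|\le C\big(|x'|+\sqrt{|x||x'|}\big)m.
\]
Choose densities for rational $x$ and extend them by this estimate. We obtain $R^x(dy)=r_y(x)\,m(dy)$ for all $x$, where for $m$-a.e.\ $y$ the function $r_y$ is continuous and satisfies
\begin{equation}\label{eq:r}
r_y(-x)=\overline{r_y(x)},\qquad\re r_y\ge0,\qquad\im r_y(e_j)=0,\qquad\sum_jr_y(e_j)=1.
\end{equation}

\smallskip\noindent\textbf{Step 3: One normal direction at each point.}
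The measure $D^{x,x'}$ has the bounded $m$-density $r_y(x)+r_y(x')-r_y(x+x')$. Its spectrum lies in the closed cone
\[
\Gamma_{x,x'}=\{\xi\cdot x\ge0\}\cup\{\xi\cdot x'\ge0\}.
\]
Apply Lemma~\ref{lem:cones} to each of the countably many finite families of rational pairs whose cones intersect only at $0$. Fix $y$ outside all the exceptional sets.

There is a unit vector $\xi$ such that $r_y$ is additive on the half-space $V=\{x:\xi\cdot x<0\}$. Otherwise, by continuity, every unit $\xi$ would lie outside $\Gamma_{x,x'}$ for some rational pair whose density is nonzero at $y$. By compactness of $\Sp$, finitely many such pairs would suffice, contrary to the choice of $y$.

A continuous additive function on $V$ is the restriction of a linear map $\ell:\R^L\to\Cx$. By \eqref{eq:r}, $r_y=-\bar\ell$ on $-V$, so $\im r_y=\im\ell$ everywhere. This linear form vanishes on the basis, so $\ell$ is real. Continuity of $r_y$ now forces $\ell=0$ on $\xi^\perp$. Therefore
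\[
r_y(x)=|n(y)\cdot x|
\]
for a vector $n(y)\ne0$. The pair $\pm n(y)$ is a measurable function of $y$, since it is determined by the quadratic form $r_y^2$.

Let $\sigma$ be the image of $|n(y)|\,m(dy)$ under $y\mapsto(y,\pm n(y)/|n(y)|)$, with weight $1/2$ for each sign. This is a measure on $\R^L\times\Sp$, and we have shown that
\begin{equation}\label{eq:structure}
N^x=M^x+i\,x\cdot b,\qquad M^x(dy)=\int_\Sp|a\cdot x|\,\sigma(dy,da).
\end{equation}

\smallskip\noindent\textbf{Step 4: John's equation.}
Regard $N_t$, $N$ and $M$ as tempered distributions in $(y,x)\in\R^{2L}$. By \eqref{eq:bounds} and dominated convergence, $N_t\to N$. Let $\Pi_kT=\avg\,e^{-ik\theta}T(y_\theta,x_\theta)$ be the $k$th harmonic of a distribution $T$ under rotation. By \eqref{eq:harmonics}, $\Pi_kN_t=0$ for $k<0$, and $\Pi_0N_t=(1-e^{-t})/t$. So $\Pi_kN=0$ for $k<0$, and $\Pi_0N=1$.

Fix $j,l$. The operator $\Omega=\partial_{y_j}\partial_{x_l}-\partial_{y_l}\partial_{x_j}$ commutes with the rotations. Hence
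\begin{equation}\label{eq:oneside}
\Pi_k(\Omega N)=0\qquad(k\le0).
\end{equation}
By \eqref{eq:structure}, the imaginary part of $\Omega N$ is $\beta=\partial_jb_l-\partial_lb_j$, which depends on $y$ only. It is even, because $v$ is odd and hence so is $b$. Equation \eqref{eq:oneside} gives $\Pi_0\beta=0$.

Let $\varphi$ be the standard Gaussian density on $\R^L$. Convolution with $\varphi(y)\varphi(x)$ commutes with the rotations. Applying it and setting $x=0$ gives
\[
\avg\,(\beta*\varphi)(y\cos\theta)=0\qquad\text{for all }y.
\]
The function $\beta*\varphi$ is even and entire, and $\avg\cos^{2k}\theta>0$. So all its Taylor coefficients vanish, and $\beta=0$.

Thus $\Omega N=\Omega M$ is real, and its positive harmonics are the conjugates of its negative ones. By \eqref{eq:oneside} all its harmonics vanish, so $\Omega M=0$.

\smallskip\noindent\textbf{Step 5: Recovering the hyperplanes.}
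Test $\Omega M=0$ against $\chi(y)\varphi(x-w)$, where $\chi\in C_c^\infty(\R^L)$ and $w\in\R^L$. Using \eqref{eq:structure} and integrating by parts in $x$, we obtain
\begin{equation}\label{eq:tangent}
\int h(a)\,\big(a_l\partial_j\chi(y)-a_j\partial_l\chi(y)\big)\,\sigma(dy,da)=0
\end{equation}
for $h(a)=\operatorname{erf}(a\cdot w/\sqrt2)$. All odd Taylor coefficients of $\operatorname{erf}$ are nonzero, so differentiating at $w=0$ gives \eqref{eq:tangent} for every odd polynomial $h$. For even $h$ it holds by the symmetry of $\sigma$. Hence it holds for every continuous $h$.

Disintegrate $\sigma$ with respect to $a$, using the $a$-marginal of $\varphi(y)\sigma$ as the base measure. Apply \eqref{eq:tangent} to a countable dense family of $\chi$. It shows that almost every conditional measure is annihilated by all the derivatives $a_l\partial_j-a_j\partial_l$. These span the directions in $a^\perp$, so the conditional measure is invariant under translations in $a^\perp$. Writing $\mathcal H_{a,\tau}$ for surface measure on $\{y:a\cdot y=\tau\}$, we get
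\[
\sigma=\int\mathcal H_{a,\tau}\otimes\delta_a\;\Lambda(da,d\tau)
\]
for a positive measure $\Lambda$. In particular, for a constant $c_L>0$,
\begin{equation}\label{eq:ball}
R^{1-L}\sigma(B_R\times\Sp)=c_L\int\big(1-\tau^2/R^2\big)_+^{(L-1)/2}\,\Lambda(da,d\tau).
\end{equation}

On the other hand, $N_t^x(Ry)=R^{-1}N^x_{t/R}(y)$, so $M^x(B_R)=R^{L-1}M^x(B_1)$. Averaging \eqref{eq:structure} over $x\in\Sp$ shows that the left side of \eqref{eq:ball} is finite and independent of $R$. For $\tau\ne0$ the integrand on the right is nondecreasing in $R$, and strictly increasing once $R>|\tau|$. Therefore $\Lambda$ is finite and is carried by $\{\tau=0\}$. Write $\Lambda=\pi\mu\otimes\delta_0$. Then $\mu$ is a codebook, and
\begin{equation}\label{eq:crofton}
M^x=\pi\int|a\cdot x|\,\mathcal H_{a,0}\;\mu(da).
\end{equation}

\smallskip\noindent\textbf{Step 6: Recovering the projector.}
Let $x\in\mathcal X$. The orthogonal projection from $a^\perp$ to $x^\perp$ has Jacobian $|a\cdot x|$, and the line $y+sx$ meets $a^\perp$ at $s=-(a\cdot y)/(a\cdot x)$. So \eqref{eq:crofton} is formula \eqref{eq:M} with $\nu^\mu_{y,x}$ in place of $\nu_{y,x}$. By uniqueness of disintegration, $\nu_{y,x}=\nu^\mu_{y,x}$ for a.e.\ $y\in x^\perp$. Hence $G^\mu_{y,x}(i0)=v(y)\cdot x$ for a.e.\ $(y,x)\in\R^{2L}$. Lemma~\ref{lem:pv} now shows that $\mu$ is thin and $v=v_\mu$.

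\subsection{Uniqueness and Finite Support}
Keep the normalization $v(y)\cdot y=1$. If $v=v_\mu$ for any thin $\mu$, then Step~1 can be run with $G=G^\mu$, and it gives \eqref{eq:crofton}. The measure $M^x$ depends only on $v$, and
\[
\int\varphi\,dM^x=\sqrt{\pi/2}\int|a\cdot x|\,\mu(da).
\]
The cosine transform is injective on even measures \cite[Section~3.5]{schneider}, so $\mu$ is unique.

Now assume the local boundedness condition. On an open interval where $F_{y,x}$ is bounded, $(1-\cos tF_{y,x})/t\to0$ uniformly. By Step~1, $\nu^\mu_{y,x}$ has no mass there. So $\nu^\mu_{y,x}$ has finite support for a.e.\ $(y,x)$.

For $a\ne\pm a'$, the equation $(a\cdot y)(a'\cdot x)=(a'\cdot y)(a\cdot x)$ holds only on a null set of $(y,x)$. By Fubini's theorem we can therefore choose $(y,x)$ with three properties: $\nu^\mu_{y,x}$ has finite support; $\mu\{a\cdot x=0\}=0$; and $(\mu\otimes\mu)$-a.e.\ pair with the same image under $a\mapsto-(a\cdot y)/(a\cdot x)$ satisfies $a=\pm a'$. On each of the finitely many fibers of positive mass, $\mu$ is then carried by one antipodal pair. So $\mu$ has finite support, which gives \eqref{eq:weighted}. \hfill$\square$

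\section{Proofs of Theorems~\ref{thm:rational} and~\ref{thm:dp}}

\subsection{Proof of Theorem~\ref{thm:rational}}\label{app:rational}
Sufficiency is the Pillai--Meng theorem, and is also contained in Theorem~\ref{thm:main}. Conversely, let $v\ne0$ be rational and TM-self-calibrating. By Lemma~\ref{lem:cauchy}, we may assume $v(y)\cdot y=1$. By Lemma~\ref{lem:boole}, $v$ is IQ-self-calibrating. It is locally bounded outside the zero set of a common denominator, and this set meets almost every line in finitely many points. The last assertion of Theorem~\ref{thm:main} gives \eqref{eq:weighted}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:dp}}\label{app:dp}
(a) For $t\in\R^d$, we have $\sum_\ell t_\ell Z_\ell=v_\mu(Y)\cdot\sum_\ell t_\ell X_\ell\sim\Cauchy(0,\gamma|t|)$. The noise vector thus has characteristic function $e^{-\gamma|t|}$, and its density is proportional to $(\gamma^2+|z|^2)^{-(d+1)/2}$. For a shift $w$, the supremum below is attained on the line $\R w$, and differentiation along that line gives
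\[
\sup_z\frac{\gamma^2+|z|^2}{\gamma^2+|z-w|^2}
=\frac{\sqrt{|w|^2+4\gamma^2}+|w|}{\sqrt{|w|^2+4\gamma^2}-|w|}
=\exp\Big(2\arsinh\frac{|w|}{2\gamma}\Big).
\]
Raising this to the power $(d+1)/2$ proves (a).

(b) The coordinates are independent $\Cauchy(0,\gamma)$ variables. By (a) with $d=1$, a shift $w_\ell$ in one coordinate has $D_\infty\le|w_\ell|/\gamma$ in both directions. A two-sided bound $D_\infty\le\epsilon$ implies $D_\alpha\le\alpha\epsilon^2/2$ \cite[Proposition~3.3]{bs}. Summing over the coordinates proves (b).

(c) Use the covariance from the proof of Lemma~\ref{lem:cauchy} in every slot, with $y_0$ a point of approximate continuity of $u$ at which $u(y_0)\cdot y_0=\gamma$. By \eqref{eq:degenerate}, the noise vector of $u$ converges in law to $\gamma(U'_1,\dots,U'_d)/U$ with a shared pilot, and to $\gamma(U'_1/U_1,\dots,U'_d/U_d)$ with fresh pilots. These are the noise laws of $v_\mu$ found in (a) and (b). R\'enyi divergence is lower semicontinuous under weak convergence \cite{veh}, and so is the expectation of a nonnegative continuous function. Both kinds of bound therefore pass to the limit. \hfill$\square$

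\end{document}
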